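\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\logic{\mathsf{L}}
\newcommand\PL{\mathsf{PL}}
\newcommand\PPL{\mathsf{PPL}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\PPLSat{\mathsf{PPL}_{\mathsf{SAT}}}
\newcommand\Cons{\mathsf{Cons}_{\logic}}
\newcommand\cpnb{\mathsf{cpnb}}
\newcommand\Prop{\mathsf{Prop}}
\newcommand\np{\mathsf{NP}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\ntime{\mathsf{NTIME}}
\newcommand\ntisp{\mathsf{NTISP}}
\newcommand\cclass{\mathsf{C}}
\newcommand\true{\mathsf{T}}
\newcommand\false{\mathsf{F}}
\newcommand\basis{\mathcal{B}}
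\newcommand\ops{\mathcal{O}}

\title{Subexponential Models and Nondeterministic Time Bounds for Iterated Probabilistic Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let L be an extension of classical propositional logic and let PPL be the logic obtained from L by adding nested probabilistic operators. Kokkinis proved that satisfiability in PPL is decidable in polynomial space, given an oracle for conjunctions of positive and negative basic formulas of L. We strengthen this theorem. With the same oracle, a formula of length $n$ with $m$ occurrences of probabilistic operators can be tested in nondeterministic time $2^{(1+o(1))\sqrt{m\log m}}\,n^{O(1)}$. It can also be tested in nondeterministic time $2^{O(m\log\log n/\log n)}\,n^{O(1)}$ and polynomial space simultaneously. If it is satisfiable, it has a model with at most $2^{(1+o(1))\sqrt{m\log m}}$ worlds.

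The exponent $\sqrt{m\log m}$ is optimal, including the leading constant, in two respects: for the number of worlds, whenever L does not constrain the atomic propositions, and for the number of oracle calls of an algorithm that works for all L. We determine the optimal exponent for every bound on the nesting depth too. Over classical logic, and over a suitable base logic for any given oracle, we show that the fragments of restricted depth are complete for nondeterministic time--space classes. The bounds on the number of worlds also hold for the modal logics K and D.
\end{abstract}

\textbf{keywords:} probabilistic logic, computational complexity, satisfiability, small model property, modal logic

\section{Introduction}

\subsection{Background and Related Work}

A probabilistic logic enriches a base logic $\logic$ with formulas $P_{\geq s}A$, which say that $A$ holds with probability at least $s$. In the non-iterated logic $\PL$ these operators cannot be nested. In the iterated logic $\PPL$ they can, so that one may be uncertain about a probability. Over classical propositional logic, Fagin, Halpern and Megiddo~\cite{fhm} proved that non-iterated satisfiability is $\np$-complete. Their argument rests on the fact that a few linear constraints can be met by a distribution with small support. Fagin and Halpern~\cite{fh} sketched a $\pspace$ bound for the iterated case. Schr\"oder and Pattinson~\cite{sp09,sp08} proved such bounds for large families of modal logics, including probabilistic ones. In~\cite{sp08} they construct tree models with polynomial branching and deduce membership in $\np$ at every fixed nesting depth, as Halpern~\cite{halpern} had done for modal logic $\mathsf K$.

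Kokkinis~\cite{kokkinis} treated an arbitrary base logic. Suppose that the satisfiability of conjunctions of positive and negative basic formulas belongs to a class $\cclass$. He proved that satisfiability in $\PL$ is in $\np^{\cclass}$ and, as his main theorem, that satisfiability in $\PPL$ is in $\pspace^{\cclass}$. The accompanying small model property bounds the number of worlds by $2^{|A|}$, where $|A|$ is the number of symbols of the formula.

When the depth is unrestricted, these works bound the size of the structure that the algorithm explores by an exponential in the size of the formula. The classical lower bound is much smaller. The modal formulas of Ladner~\cite{ladner} and of Halpern and Moses~\cite{hm} need $\Theta(v^2)$ symbols to force $2^v$ worlds, which gives only $2^{\Omega(\sqrt{|A|})}$. To our knowledge this gap has not been closed before, even for $\mathsf K$.

The closest earlier techniques are the tree construction of~\cite{sp08,kokkinis} and the practice of sorting the subformulas by the depth at which they occur. The latter was used by Pan, Sattler and Vardi~\cite{psv}. Achilleos, Lampis and Mitsou~\cite{alm} used it to decide satisfiability in $\mathsf K$ by filling in one table per depth, in time exponential in the number of variables and in the largest number of modal subformulas at one depth.

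\subsection{Our Contribution}

We show that the exponential bound can be replaced by a subexponential one, and we find the exact exponent. All logarithms are binary. For $m\geq16$ and $d\geq1$ let
\begin{equation}\label{eq:lambda}
D=2\sqrt{m/\log m},\qquad \delta=\min\{d,D\},\qquad \Lambda(m,d)=\delta\log(m/\delta).
\end{equation}
Then $\Lambda(m,d)\leq(1+o(1))\sqrt{m\log m}$, with equality when $d\geq D$. Consider a formula of length $n$ with $m$ occurrences of probabilistic operators, nested to depth $d$.

\begin{enumerate}
\item With the oracle of~\cite{kokkinis}, its satisfiability can be tested in nondeterministic time $2^{(1+o(1))\Lambda(m,d)}n^{O(1)}$. A trade-off between time and space gives nondeterministic time $2^{o(n)}$ within polynomial space (Theorem~\ref{thm:main}). Both upper bounds of~\cite{kokkinis} are consequences.

\item If the formula is satisfiable, then $2^{(1+o(1))\Lambda(m,d)}$ worlds suffice. The exponent is optimal for every base logic that leaves the atomic propositions unconstrained (Theorem~\ref{thm:worlds}). It is also optimal for the number of oracle calls of an algorithm that works for all base logics (Theorem~\ref{thm:queries}).

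\item For every nondecreasing, efficiently computable $g$ with $1\leq g(n)\leq n$, satisfiability at depth $g(n)$ can be tested in nondeterministic time $n^{O(g(n))}$ and polynomial space, relative to the oracle. It is complete for this class over classical logic, and over a suitable base logic for any given oracle (Theorem~\ref{thm:complete}).
\end{enumerate}

The upper bound comes from playing the two earlier techniques against each other. Each occurrence of an operator lies at a single depth. If few operators lie at some depth, then the worlds at that depth can share their successors, and the number of worlds drops. So a model can keep growing only along a run of depths that all carry many operators, and such a run must be short. For the lower bound we refine Ladner's formulas by branching on many bits at once and by spending only $1+o(1)$ operators to pass a bit to the next depth.

\subsection{Outline of the Paper}

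Section~\ref{sec:pre} fixes the logics and the measures of size. Section~\ref{sec:upper} proves the main theorem and Section~\ref{sec:lower} proves the lower bounds. In Section~\ref{sec:appl} we specialize to classical, justification and modal logic. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We work in the setting of~\cite{kokkinis}.

\begin{definition}[Base Logic]
A \emph{base logic} $\logic$ consists of a set $\basis$ of \emph{basic formulas}, which contains an infinite set $\Prop$ of atomic propositions, and a non-empty set of functions $\basis\to\{\true,\false\}$, called \emph{evaluations}. A \emph{$\cpnb$-formula} is a conjunction of basic formulas and negated basic formulas. We write $\Cons$ for the set of $\cpnb$-formulas that are true under some evaluation.

A set of basic formulas is \emph{independent} if every truth assignment to it extends to an evaluation. We say that $\logic$ has \emph{free atoms} if $\Prop$ is independent.
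\end{definition}

The formulas of $\PPL$ are given by
\[
A::=b\mid\lnot A\mid A\land A\mid P_{\geq s}A\qquad(b\in\basis,\ s\in\mathbb Q\cap[0,1]).
\]
The other Boolean connectives are abbreviations. A basic formula is treated as indivisible, even if the symbol $P$ appears inside it. We assume that formulas can be parsed in polynomial time.

\begin{definition}[$\PPL$-Model]
A \emph{model} has a non-empty set $U$ of worlds. Each $w\in U$ carries an evaluation $v_w$ and a probability space $\langle W_w,H_w,\mu_w\rangle$ with $W_w\subseteq U$. A basic formula $b$ holds at $w$ if $v_w(b)=\true$, the Boolean connectives are classical, and
\[
w\models P_{\geq s}A\iff\mu_w([A]_w)\geq s,\qquad\text{where }[A]_w=\{u\in W_w\mid u\models A\}.
\]
All the sets $[A]_w$ are required to lie in $H_w$. We write $\PPLSat$ for the set of formulas that hold at some world of some model.
\end{definition}

Our proofs use only finite additivity of the measures. The problem $\Cons$ is the satisfiability problem for $\cpnb$-formulas in $\PPL$, since any evaluation gives a model with one world.

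Formulas are strings, so a repeated subformula is written out each time. For a formula $A$, we let $n$ be its length in bits and $|A|$ its number of symbols, where an atom or an operator counts as one symbol. We let $m(A)$ be the number of occurrences of probabilistic operators in $A$ and $d(A)$ their nesting depth. Operators inside basic formulas are not counted.

\begin{definition}[Levels]
Fix $A$ and put $\Gamma_0=\{A\}$. Consider the subformulas that occur in a member of $\Gamma_i$ outside the scope of every probabilistic operator. Let $\basis_i$ consist of those that are basic and $\ops_i$ of those that have the form $P_{\geq s}C$. Put
\[
\Gamma_{i+1}=\{C\mid P_{\geq s}C\in\ops_i\text{ for some }s\},\qquad m_i=|\ops_i|.
\]
\end{definition}

We have $m_i\geq1$ for $i<d(A)$ and $\ops_{d(A)}=\emptyset$. Each occurrence of an operator belongs to exactly one level, so
\begin{equation}\label{eq:budget}
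\sum_i m_i\leq m(A).
\end{equation}

Algorithms run on random access machines with logarithmic cost, and the query tape counts towards the space. We write $\ntisp(t,s)$ for nondeterministic time $t$ and space $s$ on the same machine. When the space is polynomial, passing to Turing machines costs only a polynomial factor in time.

In a statement about $\Lambda(m,d)$, the term $o(1)$ tends to $0$ as $m\to\infty$, uniformly in $d$ and $\logic$. For $m\geq16$ we have $D\leq\sqrt m$, and therefore
\begin{equation}\label{eq:halflog}
\log(m/\delta)\geq\tfrac12\log m.
\end{equation}

\section{The Upper Bound}\label{sec:upper}

Throughout this section $A$ is the formula to be tested. We first describe the step from one level to the next, then count the steps that are needed, and finally give the algorithm.

\subsection{Types}

An \emph{$i$-type} is a function $\tau:\basis_i\cup\ops_i\to\{\true,\false\}$. It extends to Boolean combinations, and in particular to $\Gamma_i$. A world \emph{realizes} $\tau$ if it gives the members of $\basis_i\cup\ops_i$ the truth values prescribed by $\tau$. A type is \emph{realizable} if some world of some model realizes it.

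Given $\pi:\ops_i\to\{\true,\false\}$ and $(i+1)$-types $\sigma_1,\dots,\sigma_r$, let $\mathcal S(\pi;\sigma_1,\dots,\sigma_r)$ be the following linear system in $x_1,\dots,x_r$. It contains $x_j\geq0$ for all $j$ and $\sum_jx_j=1$. For each $P_{\geq s}C\in\ops_i$ it contains
\[
\sum_{j:\ \sigma_j(C)=\true}x_j\geq s\quad\text{if }\pi(P_{\geq s}C)=\true,
\qquad
\sum_{j:\ \sigma_j(C)=\true}x_j<s\quad\text{otherwise}.
\]
To solve it, replace each ``$<s$'' by ``$\leq s-z$'', add $z\leq1$, and maximize $z$. The system is solvable exactly when this linear program has a positive optimum. Hence solvability is decidable in polynomial time, and a solvable system has a rational solution of polynomial size~\cite{schrijver}.

The next lemma is the small support argument of~\cite{fhm}.

\begin{lemma}\label{lem:step}
Let $i<d(A)$, let $\tau$ be a realizable $i$-type and let $\pi$ be its restriction to $\ops_i$. There are realizable $(i+1)$-types $\sigma_1,\dots,\sigma_r$ with $r\leq m_i+1$ such that $\mathcal S(\pi;\sigma_1,\dots,\sigma_r)$ is solvable.
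\end{lemma}

\begin{proof}
Let $w$ realize $\tau$, and partition $W_w$ according to the $(i+1)$-types of its worlds. There are finitely many parts. Each is defined by a formula and so is measurable. Hence $(\mu_w([C]_w))_{C\in\Gamma_{i+1}}$ is a convex combination of the $0/1$-vectors $(\sigma(C))_{C\in\Gamma_{i+1}}$, where $\sigma$ ranges over realizable types. These vectors have at most $m_i$ coordinates. By Carath\'eodory's theorem~\cite{schrijver}, a convex combination of at most $m_i+1$ of them gives the same point. Its coefficients solve the system.
\end{proof}

\subsection{Counting the Worlds}

By Lemma~\ref{lem:step}, a world at level $i$ needs at most $m_i+1$ successors. Which successors it needs depends only on $\pi$, and there are $2^{m_i}$ possibilities for $\pi$. We will share successors at the levels with $m_i\leq S$, where $S\geq1$ is a parameter. Accordingly, put $T_0=1$ and, for $i<d(A)$,
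\begin{equation}\label{eq:rec}
T_{i+1}=
\begin{cases}
(m_i+1)\min\{T_i,2^{m_i}\}&\text{if }m_i\leq S,\\
(m_i+1)\,T_i&\text{otherwise.}
\end{cases}
\end{equation}
Let $T=T_0+\dots+T_{d(A)}$.

\begin{lemma}\label{lem:count}
Let $m\geq m(A)$ and $d\geq\max\{d(A),1\}$.
\begin{enumerate}
\item[(a)] $T\leq2(1+m/d)^d$.
\item[(b)] $T\leq(m+1)(S+1)\,2^{S+m\log(S+1)/S}$.
\item[(c)] If $S\geq m(A)$ and $m\geq2$, then $T\leq(m+1)\sqrt m\;2^{\sqrt{m\log m}+\frac32\sqrt m}$.
\item[(d)] If $S\geq m(A)$ and $m\geq16$, then $T\leq2^{(1+o(1))\Lambda(m,d)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $T_i\leq\prod_{j<i}(m_j+1)$, and these products at least double at each level. The last one is at most $(1+m/d)^d$, by~\eqref{eq:budget} and the inequality of arithmetic and geometric means.

(b) If $m_j\leq S$, then $T_{j+1}\leq(S+1)2^S$. If $m_j>S$, then $m_j+1\leq2^{m_j\log(S+1)/S}$, because $\log(x+1)/x$ is decreasing. To bound $T_i$, start from the last level $j<i$ with $m_j\leq S$, or from $T_0$ if there is none, and multiply the remaining factors using~\eqref{eq:budget}. There are at most $m+1$ values of $i$.

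(c) Put $h=\frac12\log m$. For $x\geq0$ we have
\[
\log(x+1)=h+\log\frac{x+1}{\sqrt m}
\leq h+(\log e)\Bigl(\frac{x+1}{\sqrt m}-1\Bigr)
\leq h+\frac{3x}{2\sqrt m}.
\]
By~\eqref{eq:budget}, the sum of $\log(m_j+1)$ over any $r$ levels is therefore at most $rh+\frac32\sqrt m$.

Fix $i$ and put $t=\log T_i-\frac32\sqrt m$. The first case of~\eqref{eq:rec} applies at every level, so
\[
T_i\leq\prod_{j<i}(m_j+1)
\qquad\text{and}\qquad
T_i\leq2^{m_{i-r}}\prod_{j=i-r}^{i-1}(m_j+1)\quad(1\leq r\leq i).
\]
Taking logarithms gives $t\leq ih$ and $m_{i-r}\geq t-rh$ for $1\leq r\leq i$. Suppose that $t>h$. Since $\lfloor t/h\rfloor\leq i$, we obtain
\[
m\geq\sum_{r=1}^{\lfloor t/h\rfloor}(t-rh)\geq\int_1^{t/h}(t-xh)\,dx=\frac{(t-h)^2}{2h}.
\]
So $t\leq h+\sqrt{m\log m}$, which also holds if $t\leq h$. Summing over $i$ proves (c).

(d) If $d\leq D$, then (a) gives $\log T\leq1+d+d\log(m/d)$. By~\eqref{eq:halflog} this is at most $(1+4/\log m)\Lambda(m,d)$. If $d>D$, then~\eqref{eq:halflog} gives $\Lambda(m,d)\geq\sqrt{m\log m}$, and we apply (c).
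\end{proof}

\subsection{Complexity Bounds}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is a nondeterministic oracle algorithm that takes a formula $A$ of length $n$ and an integer $1\leq S\leq n$, and has the following properties. For every base logic $\logic$, with the oracle $\Cons$ it has an accepting computation if and only if $A\in\PPLSat$. It rejects as soon as a query is answered negatively. If $m=m(A)$ and $d=d(A)\geq1$, then:
\begin{enumerate}
\item For $S=m\geq16$, it makes at most $2^{(1+o(1))\Lambda(m,d)}$ queries and runs in time $2^{(1+o(1))\Lambda(m,d)}\,n^{O(1)}$.
\item For every $S$, it runs in space $2^Sn^{O(1)}$ and, simultaneously, in time
\[
\min\bigl\{(1+m/d)^d,\ 2^{S+m\log(S+1)/S}\bigr\}\cdot n^{O(1)}.
\]
\end{enumerate}
If $d(A)=0$, it runs in polynomial time. In particular, if $\Cons\in\cclass$, then
\[
\PPLSat\in\ntime^{\cclass}\bigl(2^{(1+o(1))\sqrt{n\log n}}\bigr)\ \cap\ \ntisp^{\cclass}\bigl(2^{O(n\log\log n/\log n)},\,n^{O(1)}\bigr).
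\]
\end{theorem}

\begin{proof}\mbox{}

\medskip\noindent\textbf{Algorithm.}
The algorithm keeps a table, which is initially empty. It guesses a $0$-type $\tau$ with $\tau(A)=\true$, calls $\mathtt{check}(0,\tau)$, and accepts if the call returns. The procedure $\mathtt{check}(i,\tau)$ is as follows.
\begin{enumerate}
\item Ask whether the $\cpnb$-formula that describes $\tau$ on $\basis_i$ is in $\Cons$, and reject if it is not. Skip this step if $\basis_i$ is empty.
\item If $i=d(A)$, return. Otherwise let $\pi$ be the restriction of $\tau$ to $\ops_i$. If $(i,\pi)$ is in the table, return.
\item Guess $(i+1)$-types $\sigma_1,\dots,\sigma_r$ with $r\leq m_i+1$. Reject if $\mathcal S(\pi;\sigma_1,\dots,\sigma_r)$ has no solution.
\item Call $\mathtt{check}(i+1,\sigma_j)$ for $j=1,\dots,r$ in turn.
\item If $m_i\leq S$, enter $(i,\pi)$ in the table. Return.
\end{enumerate}

\noindent\textbf{Correctness.}
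Suppose that $A$ is satisfiable. The algorithm can guess the $0$-type of a world that satisfies $A$, and in step~3 it can always guess the types given by Lemma~\ref{lem:step}. Then every call receives a realizable type, so no step rejects.

Conversely, fix an accepting computation. We build a model with one world for each call, and we let all sets of worlds be measurable. The world of a call $\mathtt{check}(i,\tau)$ gets an evaluation that agrees with $\tau$ on $\basis_i$, which exists by step~1. Its measure is defined by cases.
\begin{itemize}
\item If $i=d(A)$, the measure is concentrated on the world itself.
\item If the call reaches step~3, we take a solution $x_1,\dots,x_r$ of its system and give probability $x_j$ to the world of its $j$th recursive call.
\item If the call finds $(i,\pi)$ in the table, it gets the measure of the call that made this entry.
\end{itemize}
We show by downward induction on $i$ that the world of $\mathtt{check}(i,\tau)$ realizes $\tau$. The formulas of $\basis_i$ have the right values by the choice of the evaluation. This settles the case $i=d(A)$. For $i<d(A)$, in both remaining cases the measure is a solution of some system $\mathcal S(\pi;\sigma_1,\dots,\sigma_r)$, where $\pi$ is the restriction of $\tau$. By the induction hypothesis it is carried by worlds that realize $\sigma_1,\dots,\sigma_r$. So each $C\in\Gamma_{i+1}$ has probability $\sum_{j:\,\sigma_j(C)=\true}x_j$, and the formulas of $\ops_i$ have the values prescribed by $\pi$. In particular, $A$ holds at the world of the first call.

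\medskip\noindent\textbf{Complexity Analysis.}
Recursive calls increase the level, so a call at level $i$ has returned before the next call at that level begins. Hence, if $m_i\leq S$, at most one call reaches step~3 for each $(i,\pi)$. By induction on $i$, every computation makes at most $T_i$ calls at level $i$, with $T_i$ as in~\eqref{eq:rec}.

We store the table as a binary trie. Then each call makes at most one query and takes time $n^{O(1)}$, not counting its recursive calls. So there are at most $T$ queries and the time is $T\,n^{O(1)}$. The stack has at most $d(A)+1$ frames of polynomial size, and the table has at most $d(A)\,2^S$ entries. Item~1 follows from Lemma~\ref{lem:count}(d), and item~2 from Lemma~\ref{lem:count}(a) and~(b). If $d(A)=0$, there is only one call.

For the last claim, first take $S=n$ and apply Lemma~\ref{lem:count}(c) with $n$ in place of $m$. Then take $S=\lceil\log n\rceil$ in item~2.
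\end{proof}

All queries have polynomial length, so Savitch's theorem~\cite{savitch} applies relative to the oracle. The second class in Theorem~\ref{thm:main} is therefore contained in $\pspace^{\cclass}$, which recovers the main theorem of~\cite{kokkinis}. Item~2 with $S=1$ and $d\leq1$ recovers the bound $\np^{\cclass}$ for $\PL$.

\begin{corollary}[Small Model Property]\label{cor:smp}
Over any base logic, a satisfiable formula with at most $m$ operators and depth at most $d$ has a model with at most $2^{(1+o(1))\Lambda(m,d)}$ worlds. In this model every measure is supported on at most $m+1$ worlds, and the probabilities are rational numbers of size $n^{O(1)}$.
\end{corollary}

\begin{proof}
Take the model of an accepting computation with $S=n$, and apply Lemma~\ref{lem:count}(d).
\end{proof}

\begin{remark}
The same proofs apply to the rational linear inequalities $\sum_ja_jP(C_j)\geq s$ of~\cite{fh}. Let $\ops_i$ be the set of inequalities at level $i$, and let $m_i$ and $m$ count the occurrences of terms $P(C_j)$. We still have $|\ops_i|\leq m_i$ and $|\Gamma_{i+1}|\leq m_i$, and the system $\mathcal S$ is still linear.
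\end{remark}

\section{The Lower Bounds}\label{sec:lower}

We abbreviate $P_{\geq1}C$ by $\Box C$ and $\lnot\Box\lnot C$ by $\Diamond C$. A set of positive measure meets every finite intersection of sets of measure $1$. So in every model:
\begin{equation}\label{eq:box}
\text{if }w\models\Diamond C\land\bigwedge_{j=1}^r\Box C_j,\text{ then some world satisfies }C\land\bigwedge_{j=1}^rC_j.
\end{equation}
If $\mu_w$ is uniform on a finite set of successors, then $\Box$ and $\Diamond$ have their usual Kripke meaning at $w$.

\subsection{Encoding Quantified Boolean Formulas}

Ladner's reduction~\cite{ladner} handles one variable per level and uses two operators to pass on each value, one for true and one for false. We handle $k$ variables per level, and we pass on only the true bits of a suitable code.

The code is due to Berger~\cite{berger}. For $u\in\{0,1\}^k$, let $c(u)$ be $u$ followed by the number of zeros of $u$, written in binary. Its length is $\ell=k+\lceil\log(k+1)\rceil$. We have
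\begin{equation}\label{eq:berger}
c(u)\leq c(u')\text{ coordinatewise}\ \Longrightarrow\ u=u'.
\end{equation}
Indeed, the first $k$ coordinates give $u\leq u'$, and the others show that $u'$ has at least as many zeros as $u$.

Let $\Phi=Q_1z_1\cdots Q_{dk}z_{dk}\,\varphi$ be a closed quantified Boolean formula, where $\varphi$ is quantifier-free and the variables are distinct basic formulas. Split the variables into $d$ consecutive blocks of length $k$. Let $X_j$ list the variables of block $j$, followed by $\ell-k$ new basic formulas. Let $\kappa_j(u)$ be the conjunction of $\ell$ literals which says that $X_j$ has the value $c(u)$.

Expand the $k$ quantifiers of block $j$ into a binary tree, turning $\forall$ into $\land$ and $\exists$ into $\lor$. Let $G_j$ be the formula obtained by placing $\Diamond\kappa_j(u)$ at the leaf $u$, for each $u\in\{0,1\}^k$. Define
\begin{align*}
F_d&=\varphi\land\bigwedge_{j=1}^d\ \bigvee_{u\in\{0,1\}^k}\kappa_j(u),\\
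F_i&=G_{i+1}\land\bigwedge_{x\in X_1\cup\dots\cup X_i}(x\to\Box x)\ \land\ \Box F_{i+1}\qquad(0\leq i<d).
\end{align*}
The formula $F_0$ has depth $d$, and
\begin{equation}\label{eq:size}
m(F_0)=d(2^k+1)+\ell\,\frac{d(d-1)}2,\qquad |F_0|=O(|\varphi|+d\ell2^k+\ell d^2).
\end{equation}

\begin{lemma}\label{lem:qbf}\mbox{}
\begin{enumerate}
\item[(a)] Over any base logic, if $F_0$ is satisfiable, then $\Phi$ is true.
\item[(b)] Over any base logic, if all quantifiers are universal, then every model of $F_0$ contains, for each $(u_1,\dots,u_d)$, a world that satisfies $\bigwedge_j\kappa_j(u_j)$.
\item[(c)] If $\Phi$ is true and $X_1\cup\dots\cup X_d$ is independent, then $F_0$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(u_1,\dots,u_i)$ be $\Phi$ with its first $i$ blocks set to $u_1,\dots,u_i$. Call $Y\subseteq\{0,1\}^k$ \emph{sufficient} for block $j$ if the tree of $G_j$ evaluates to true when exactly the leaves in $Y$ are true. Sufficient sets are non-empty, and their supersets are sufficient. Moreover, $\Phi(u_1,\dots,u_i)$ is true if and only if $\{u\mid\Phi(u_1,\dots,u_i,u)\text{ is true}\}$ is sufficient for block $i+1$.

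Fix a model. Say that a world \emph{covers} $(u_1,\dots,u_i)$ if it satisfies $F_i$ and, for each $j\leq i$, the value of $X_j$ at that world is coordinatewise at least $c(u_j)$. A world that satisfies $F_0$ covers the empty tuple. We make two observations.
\begin{enumerate}
\item[(i)] If $w$ covers $(u_1,\dots,u_i)$, where $i<d$, and $w\models\Diamond\kappa_{i+1}(u)$, then some world covers $(u_1,\dots,u_i,u)$. This follows from~\eqref{eq:box}, since $w$ satisfies $\Box F_{i+1}$ and satisfies $\Box x$ for every $x\in X_1\cup\dots\cup X_i$ that is true at $w$.
\item[(ii)] If $w$ covers $(u_1,\dots,u_d)$, then $w\models\varphi\land\bigwedge_j\kappa_j(u_j)$. Indeed, $F_d$ makes the value of $X_j$ a codeword, and by~\eqref{eq:berger} this codeword is $c(u_j)$.
\end{enumerate}

For (a), we show by downward induction on $i$ that $\Phi(u_1,\dots,u_i)$ is true whenever some world $w$ covers $(u_1,\dots,u_i)$. For $i=d$ this follows from (ii). For $i<d$, the set $\{u\mid w\models\Diamond\kappa_{i+1}(u)\}$ is sufficient, because $w\models G_{i+1}$. By (i) and the induction hypothesis, $\Phi(u_1,\dots,u_i,u)$ is true for each of its members $u$. So $\Phi(u_1,\dots,u_i)$ is true.

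For (b), each $G_j$ is the conjunction of all the $\Diamond\kappa_j(u)$. Apply (i) $d$ times and then (ii).

For (c), take as worlds the tuples $(u_1,\dots,u_i)$, $0\leq i\leq d$, such that $\Phi(u_1,\dots,u_j)$ is true for all $j\leq i$. At such a world choose an evaluation that gives $X_j$ the value $c(u_j)$ for $j\leq i$. If $i<d$, the extensions of the tuple by one block form a sufficient set, and we take the uniform measure on them. If $i=d$, the measure is concentrated on the world itself. By downward induction, $F_i$ holds at every tuple of length $i$.
\end{proof}

\subsection{Worlds, Queries and Time}

Let $f_{\logic}(m,d)$ be the least $N$ such that every satisfiable formula with at most $m$ operators and depth at most $d$ has a model with at most $N$ worlds.

\begin{theorem}\label{thm:worlds}
If $\logic$ has free atoms, then
\[
f_{\logic}(m,d)=2^{(1+o(1))\Lambda(m,d)}.
\]
In particular, with no restriction on the depth, the worst case is $2^{(1+o(1))\sqrt{m\log m}}$ worlds. In terms of the number of symbols it is $2^{\Theta(\sqrt{|A|\log|A|})}$.
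\end{theorem}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:smp} and $m(A)\leq|A|$. For the lower bounds, fix $0<\eta<1/2$, let $m$ be large, and put
\[
d'=\min\{d,\lfloor(1-\eta)D\rfloor\},\qquad k=\Bigl\lfloor\log\frac{m}{d'\log m}\Bigr\rfloor.
\]
Then $(1-2\eta)\delta\leq d'\leq\delta\leq\sqrt m$. Hence both $k$ and $\ell$ are $(1+o(1))\log(m/d')$, uniformly in $d$. It follows that
\begin{equation}\label{eq:bits}
d'k\geq(1-2\eta-o(1))\,\Lambda(m,d).
\end{equation}

Build $F_0$ from $d'$ blocks of $k$ universally quantified atoms, with $\varphi=z_1\lor\lnot z_1$. We check that it has at most $m$ operators. First, $d'(2^k+1)\leq2m/\log m$. Second, $x^2\log(m/x)$ is increasing for $0<x\leq\sqrt m$, so
\[
\frac{\ell d'^2}{2}\leq(1+o(1))\,\frac{(1-\eta)^2D^2}{2}\,\log\frac{m}{(1-\eta)D}=\bigl((1-\eta)^2+o(1)\bigr)\,m.
\]
By~\eqref{eq:size}, $m(F_0)\leq m$ once $m$ exceeds a threshold that depends only on $\eta$. The same estimates and $\ell=O(\log m)$ give $|F_0|=O(m)$.

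By Lemma~\ref{lem:qbf}, $F_0$ is satisfiable and each of its models has at least $2^{d'k}$ worlds. Since $\eta$ is arbitrary, \eqref{eq:bits} proves the first claim. Taking $d=m$ and using $|F_0|=O(m)$ proves the other two.
\end{proof}

Like the algorithm of~\cite{kokkinis}, our algorithm sees the base logic only through the oracle. Among such algorithms, its exponent is optimal.

\begin{theorem}\label{thm:queries}
Let $\basis=\Prop\cup\{q_0,q_1,\dots\}$, where the $q_j$ are new symbols. Suppose that a nondeterministic algorithm with oracle $\Cons$ decides $\PPLSat$ for every base logic $\logic$ over $\basis$ with free atoms. Then, for one such logic and for all $m\geq16$ and $d\geq1$, there is a satisfiable formula with at most $m$ operators, depth at most $d$ and $O(m)$ symbols on which every accepting computation makes at least $2^{(1-o(1))\Lambda(m,d)}$ queries.
\end{theorem}

\begin{proof}
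Let $\logic$ allow all truth assignments as evaluations. Take the formula $F_0$ from the previous proof, built from the $q_j$ instead of atoms. For a tuple $\bar u=(u_1,\dots,u_{d'})$, put $\lambda_{\bar u}=\bigwedge_j\kappa_j(u_j)$. Let $\logic_{\bar u}$ allow exactly the assignments that falsify $\lambda_{\bar u}$. This logic has free atoms. By Lemma~\ref{lem:qbf}, $F_0$ is satisfiable over $\logic$ but not over $\logic_{\bar u}$.

The oracles for $\logic$ and $\logic_{\bar u}$ disagree on a $\cpnb$-formula only if it has no complementary literals and contains every literal of $\lambda_{\bar u}$. For a given query this can happen for at most one $\bar u$. So an accepting computation over $\logic$ with fewer than $2^{d'k}$ queries is also an accepting computation over some $\logic_{\bar u}$, which is impossible. The claim follows from~\eqref{eq:bits}.
\end{proof}

For algorithms tailored to one base logic, we prove only that a smaller exponent would carry over to quantified Boolean formulas.

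\begin{corollary}\label{cor:qbf}
Let $\logic$ be classical propositional logic and let $0<\varepsilon<1$. Suppose that $\PPLSat$ can be decided in nondeterministic time $2^{(1-\varepsilon)\sqrt{m\log m}}n^{O(1)}$. Then the true prenex quantified Boolean formulas with $v$ variables and length $N$ can be recognized in nondeterministic time $2^{(1-\varepsilon+o(1))v}N^{O(1)}$.
\end{corollary}

\begin{proof}
Take $k=\lfloor\log(v/\log v)\rfloor$ and $d=\lceil v/k\rceil$, and fill the last block with dummy variables. Then $F_0$ can be computed in polynomial time. By~\eqref{eq:size} it has $m=(1+o(1))v^2/(2\log v)$ operators, so $\sqrt{m\log m}=(1+o(1))v$. Now apply Lemma~\ref{lem:qbf}.
\end{proof}

\subsection{Completeness at Every Depth}

Let $g$ be nondecreasing and computable in time polynomial in $n$, with $1\leq g(n)\leq n$. Let $\PPLSat[g]$ be the set of satisfiable formulas $A$ with $d(A)\leq g(n)$, where $n$ is the length of $A$. For a language $X\subseteq\{0,1\}^*$, put
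\[
\mathsf N_g^X=\ntisp^X\bigl(n^{O(g(n))},n^{O(1)}\bigr).
\]

\begin{theorem}\label{thm:complete}\mbox{}
\begin{enumerate}
\item If $\Cons\in\mathsf P^X$, then $\PPLSat[g]\in\mathsf N_g^X$.
\item For every $X$ there is a base logic $\logic$ with free atoms, not depending on $g$, such that $\Cons$ is polynomial-time Turing equivalent to $X$ and $\PPLSat[g]$ is $\mathsf N_g^X$-complete under polynomial-time many-one reductions. For $X=\emptyset$, classical propositional logic is such a logic.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item is Theorem~\ref{thm:main} with $S=1$. For the second we define the logic and then give a reduction, which follows the recursion of Savitch~\cite{savitch} with polynomial branching.

\medskip\noindent\textbf{The Base Logic.}
Put $X'=\{1u\mid u\in X\}\cup\{0u\mid u\notin X\}$. The basic formulas are the atoms and new symbols $q_{r,t,a}$, for $1\leq t\leq r$ and $a\in\{0,1\}$. A truth assignment \emph{displays} a word $u\in\{0,1\}^r$ if, for all $t$ and $a$, it makes $q_{r,t,a}$ true exactly when $a=u_t$. The evaluations are the assignments that display no word outside $X'$. Making every $q_{r,t,a}$ false displays nothing, so $\logic$ has free atoms.

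Consider a $\cpnb$-formula without complementary literals. Suppose that it omits one of the $2r$ symbols with first index $r$. Then we can complete the values of these symbols so that the number of true ones is not $r$, and no word of length $r$ is displayed. If it mentions all $2r$ symbols, it displays at most one word of length $r$, which we can test with one query to $X$. Hence $\Cons\in\mathsf P^X$. Conversely, $u\in X$ if and only if the conjunction that displays $1u$ is in $\Cons$.

\medskip\noindent\textbf{The Reduction.}
Take a Turing machine for a language in $\mathsf N_g^X$, and an input of length $n\geq2$. We may assume that there is a single accepting configuration $\omega$, which is its own successor. We may also assume that the running time is at most $b^{g(n)}$, where $b=n^c$ for a constant $c\geq1$. Encode the configurations by words of a fixed polynomial length, and let $\alpha$ be the initial one. Let $y,y',z^0,\dots,z^b$ be disjoint tuples of atoms of this length, and let $e_1,\dots,e_b$ be further atoms.

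There is a formula $R_0$ of polynomial length, without probabilistic operators, that is true under some evaluation with given values of $y$ and $y'$ exactly when $y'$ is a successor of $y$. It uses auxiliary atoms for the gates of a circuit that checks one transition, allowing either answer from the oracle. It also says that if the transition asks $u$ and receives the answer $a\in\{0,1\}$, then $au$ is displayed. For $X=\emptyset$ we use a machine without an oracle and omit this part, so that only atoms occur.

Write $z=y$ for the conjunction of the equivalences between corresponding entries, and define
\begin{align*}
K_j(z,y)&=\bigwedge_t\Bigl(\bigl(z_t\to\Box(e_j\to y_t)\bigr)\land\bigl(\lnot z_t\to\Box(e_j\to\lnot y_t)\bigr)\Bigr),\\
R_{i+1}&=(z^0=y)\land(z^b=y')\land\Box R_i\land\bigwedge_{j=1}^b\bigl(\Diamond e_j\land K_j(z^{j-1},y)\land K_j(z^j,y')\bigr).
\end{align*}
The reduction outputs $R_{g(n)}\land(y=\alpha)\land(y'=\omega)$. This formula has depth $g(n)$, and its length is polynomial and at least $n$. Since $g$ is nondecreasing, it meets the restriction on the depth.

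\medskip\noindent\textbf{Correctness.}
We claim that at any world that satisfies $R_i$, the value of $y'$ is reachable from that of $y$ in $b^i$ steps. This holds for $i=0$. If $w\models R_{i+1}$, then by~\eqref{eq:box} there is, for each $j$, a world that satisfies $R_i$ and at which $y$ and $y'$ have the values that $z^{j-1}$ and $z^j$ have at $w$. Concatenating the $b$ resulting paths proves the claim. So if the output is satisfiable, the machine accepts.

Conversely, extend an accepting computation to exactly $b^{g(n)}$ steps. Divide it recursively into $b$ equal segments, and take the resulting tree as the set of worlds. At each node, $y$ and $y'$ hold the endpoints of its segment, and $e_j$ is true exactly when the node is a $j$th child. At an inner node, $z^0,\dots,z^b$ hold the division points, all $q_{r,t,a}$ are false, and the measure is uniform on the children. At a leaf, we complete the evaluation so that $R_0$ holds and concentrate the measure on the leaf. By induction, $R_i$ holds at all nodes of height $i$. So the root satisfies the output.
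\end{proof}

For constant $g$ the class $\mathsf N_g^X$ is $\np^X$. For $g(n)=n$ the restriction on the depth is vacuous, and every language in $\pspace^X$ has a polynomially padded version in $\mathsf N_g^X$. So, for the logic of Theorem~\ref{thm:complete}, $\PPLSat$ is $\pspace^X$-complete. The two classes in~\cite{kokkinis} thus correspond to the two ends of the range of $g$.

\section{Applications}\label{sec:appl}

\subsection{Probabilistic Logics over Classical and Justification Logic}

For classical propositional logic, $\Cons$ is in $\mathsf P$. For the base logic of the iterated probabilistic justification logic $\PPJ$, it is in $\mathsf{coNP}$~\cite[Section~5.2.2]{kokkinis}. Both base logics have free atoms.

\begin{corollary}\label{cor:appl}
The bounds of Theorem~\ref{thm:main} hold without an oracle over classical propositional logic, and with an $\np$ oracle for $\PPJ$. Theorem~\ref{thm:worlds} holds for both logics. For formulas with $O(\log^2n/\log\log n)$ operators, nested to any depth, satisfiability is in $\np$ over classical logic and in $\Sigma^p_2$ for $\PPJ$.
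\end{corollary}

\begin{proof}
Only the last claim needs an argument. For such formulas $\sqrt{m\log m}=O(\log n)$, so the algorithm runs in polynomial time by Lemma~\ref{lem:count}(c).
\end{proof}

More generally, the oracle can be removed whenever $\Cons\in\np$. An accepting computation receives only positive answers, so it can guess a certificate for each of them.

\subsection{The Modal Logics \texorpdfstring{$\mathsf K$ and $\mathsf D$}{K and D}}

\begin{corollary}
Let $m$ count the occurrences of modal operators and let $d$ be the modal depth. Then the time and space bounds of Theorem~\ref{thm:main} hold without an oracle for $\mathsf K$ and $\mathsf D$, and Theorem~\ref{thm:worlds} holds for their Kripke models.
\end{corollary}

\begin{proof}
Let $\ops_i$ consist of the formulas $\Box C$ at level $i$. Replace $\mathcal S(\pi;\sigma_1,\dots,\sigma_r)$ by the condition that $\pi(\Box C)=\true$ exactly when $\sigma_j(C)=\true$ for all $j$. For $\mathsf D$ we also require $r\geq1$. Lemma~\ref{lem:step} remains true: choose one successor for each false formula $\Box C$, and for $\mathsf D$ one more. The counting and the algorithm are unchanged, with successors in place of measures.

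The lower bound uses only $\Box$ and $\Diamond$. Property~\eqref{eq:box} holds in Kripke models, and the supports of the measures in Lemma~\ref{lem:qbf}(c) form a serial Kripke model.
\end{proof}

\section{Conclusion}\label{sec:concl}

Relative to the oracle for the base logic, satisfiability in $\PPL$ can be tested in nondeterministic subexponential time, even within polynomial space. We have found the exact exponent for the number of worlds over base logics with free atoms, and for the number of queries of algorithms that work for all base logics. Both exponents grow with the depth until it reaches about $2\sqrt{m/\log m}$, and deeper nesting does not increase them.

Three questions remain. First, we have not shown that the trade-off in Theorem~\ref{thm:main} is optimal. Can the time $2^{O(\sqrt{m\log m})}n^{O(1)}$ be reached within polynomial space? Second, our sharp constant refers to the number of operators. What is the constant in the exponent $\Theta(\sqrt{|A|\log|A|})$, for a fixed set of connectives? Third, inequality~\eqref{eq:budget} relies on each operator being evaluated at a single level. It would be interesting to know which restrictions on the models, such as an agent's knowledge of its own probabilities, still allow a subexponential bound.

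\end{document}
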